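# Multi-Click Cascading Bandit under Differential Privacy: The Limits of Budget Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much regret can be saved in cascading bandits by allocating the privacy budget unevenly. A user scans $K$ of $L$ items and leaves after $s$ clicks, so $s=1$ is the usual cascade and $s=K$ is a semi-bandit. For $L\ge\max\{2K,K^2\}$, $\epsilon\le1$ and $T\ge L/\epsilon$, we prove lower bounds on the minimax regret and match them up to logarithmic factors. Under $(\epsilon,\delta)$-differential privacy (DP) with $0<\delta\le1/T$, the rate is $\sqrt{sLT}+(s^2L^3T/\epsilon^2)^{1/4}+s^{1/3}L/\epsilon$. Under $\epsilon$-DP, it is $\sqrt{sLT}+\sqrt s\,L/\epsilon+L(s/\epsilon)^{2/3}$. Giving every click the same budget costs at least $\sqrt s\,L/\epsilon$ and $sL/\epsilon$, respectively. Uneven allocation therefore improves the order of the regret, and our lower bounds show where the improvement ends.

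## 1 Introduction

In a stochastic bandit problem, an agent repeatedly chooses among options of unknown quality. Its *regret* is the reward it loses by not knowing the best option in advance. The cascading bandit [12] adapts this problem to recommendation: the agent displays a list, and the user reads it from the top until something is worth a click. In a feed or a shop, a user may click several times before leaving.

Later lists can reveal what earlier users clicked. Wang et al. [17] therefore studied cascading bandits under differential privacy, along with an extension to semi-bandits. Their DP algorithm divides the budget $\epsilon$ equally among the items. They close by conjecturing that a division which follows the differences between items could lower the order of the regret. In the local model, they also use a positive $\delta$ to reduce the dependence on the list length.

We settle how far these two ideas, uneven allocation and positive $\delta$, can reduce the worst-case regret under DP. The governing parameter is the number $s$ of clicks that must share one user's budget.

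**Technical difficulty:** The agent has two tasks. It must *screen out* many poor items, which releases much information about each user. It must also *search* for a few good items, which releases little. The agent can make screening cheaper by testing few items per round and filling the list with items it already trusts, but screening is then slow. A lower bound has to cover every adaptive choice of this speed. We use three levels of attraction, and a fingerprinting argument that stops charging an item once it has been displayed often.

For the upper bound, feedback is censored at a position that is itself private, and the scale of the attraction probabilities is unknown. Under pure DP, we also need Gaussian-mechanism accuracy for every single item.

**Our contribution:** Define
$$
\Phi_+=\sqrt{sLT}+\Big(\frac{s^2L^3T}{\epsilon^2}\Big)^{1/4}+\frac{s^{1/3}L}{\epsilon},
\qquad
\Phi_0=\sqrt{sLT}+\frac{\sqrt s\,L}{\epsilon}+L\Big(\frac s\epsilon\Big)^{2/3}.
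$$

- Every $(\epsilon,\delta)$-DP algorithm has worst-case regret $\Omega(\Phi_+)$. Every $\epsilon$-DP algorithm has worst-case regret $\Omega(\Phi_0)$.
- One algorithm attains both rates up to logarithmic factors, for every $s$, when $L\ge K^2$.
- The cost of approximate privacy is not an additive constant. For $\epsilon\le s^{-2/3}$, the rate is flat from $T=L/\epsilon$ until $T=L/(s^{2/3}\epsilon^2)$. It then grows as $T^{1/4}$, and reaches the non-private rate at $T=L/\epsilon^2$.
- Equal allocation is polynomially suboptimal. On the flat range, the comparison is as follows.

| | $\epsilon$-DP | $(\epsilon,\delta)$-DP |
|---|---|---|
| Equal budget per click | $\Omega(sL/\epsilon)$ | $\Omega(s^{1/2}L/\epsilon)$ |
| Best algorithm | $\tilde\Theta(s^{1/2}L/\epsilon)$ | $\tilde\Theta(s^{1/3}L/\epsilon)$ |

## 2 Related work

**Cascading bandit.** Kveton et al. [12] analyze the single-click model, and Vial et al. [16] show that its non-private minimax regret is $\tilde\Theta(\sqrt{LT})$. Katariya et al. [11] allow several clicks, with a random stopping rule and a different reward. The private bounds of [17] are gap-dependent. Their DP upper bound is more than quadratic in $L$, while their lower bound is linear in $L$.

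**Differential privacy.** With one arm per round, privacy adds about $L/\epsilon$ to the regret, up to logarithms [1, 2, 14]. For semi-bandits, the upper bounds of Chen et al. [8] and Chandak et al. [7] have privacy terms of order at least $LK/\epsilon$. The lower bound in [8] concerns the limit $T\to\infty$ on fixed instances.

**Closest techniques.** Luu [13] studies one arm per round under the weaker notion of *joint* DP and finds a $T^{1/3}$ phase. That learner separates selection from elimination and plays a good candidate while it waits. Its lower bound applies fingerprinting to clipped pull counts around an anchor arm, and uses packing for pure DP. We use both templates. The gain in [13] comes from hiding each user's arm, and it disappears under ordinary DP. Here all lists are public, and the agent instead controls how many clicks it uses from each user. Lemma 4 prices this choice, which produces the exponents $T^{1/4}$ and $s^{1/3}$.

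We also use fingerprinting [6, 15], packing [10], repeated private selection [3], accept/reject elimination [4] and private hypothesis selection [5]. Padding with dummy columns and then permuting appears in [6], as a lower-bound device.

## 3 Problem formulation

### 3.1 Cascading bandit with $s$ clicks

Let $E=\{1,\dots,L\}$ and $1\le s\le K$. User $t$ has an attraction vector $w_t\in\{0,1\}^E$. As in [12, 17], we assume independence.

**Assumption 1.** The bits $w_t(e)$ are independent, and $w_t(e)$ has mean $\bar w(e)\in[0,1]$.

In round $t$ the agent displays a list $A_t$ of $K$ distinct items. A position is *examined* if fewer than $s$ earlier items attract the user. The agent observes the bits at the examined positions, and its reward is the number of clicks. For a set $A$, write
$$
f(A)=\mathbb E\min\Big\{s,\sum_{e\in A}w_t(e)\Big\},\qquad \bar w(A)=\sum_{e\in A}\bar w(e).
$$
The regret is $R(T)=\mathbb E\sum_{t\le T}\big(\max_{|A|=K}f(A)-f(A_t)\big)$. The agent knows $s$ and $T$.

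### 3.2 Differential privacy

**Definition 1.** An algorithm is $(\epsilon,\delta)$-DP if, for any two inputs $(w_1,\dots,w_T)$ that differ in one user, the laws $P,P'$ of $(A_1,\dots,A_T)$ satisfy $P(\mathcal U)\le e^\epsilon P'(\mathcal U)+\delta$ for every set $\mathcal U$. It is $\epsilon$-DP if $\delta=0$. It is *entrywise* DP if this is required only for inputs that differ in one bit.

Unless stated otherwise,
$$0<\epsilon\le1,\qquad 0\le\delta\le1/T,\qquad L\ge2K,\qquad T\ge L/\epsilon .$$
Let $\ell=\lceil C\log(T/\delta)\rceil$, or $\ell=\lceil C\log T\rceil$ if $\delta=0$, and let $\Lambda=C\ell^3$. Here $C$ is a large universal constant. The symbols $\gtrsim$ and $\asymp$ hide universal constants, and $\tilde{\mathcal O}$ hides powers of $\ell$. "With high probability" means with probability at least $1-T^{-5}$.

## 4 Multi-click cascading bandit under differential privacy

The algorithm tests groups of items that attract at most about $J$ clicks per user. A large $J$ needs more noise, while a small $J$ delays the search. The two costs will be
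$$
U(J)=\sqrt{LTJ}+\frac{L\sqrt J}{\epsilon},\qquad D(J)=s\sqrt{\frac{LT}{J}}+\frac{sL}{\epsilon J}.
$$
We use the values
$$
J_1=\min\big\{s,\max\{s^{2/3},\,s\epsilon\sqrt{T/L}\}\big\},\qquad J_0=\max\{\sqrt s,\,(s^2\epsilon)^{1/3}\}.
$$
The first balances $U$ and $D$. The second is the starting value under pure DP.

### 4.1 Warm up: measuring one group

Let $p\in[s/(2K),1]$, $J\in[1,s]$ and $m\ge1$. Put
$$
d_J=\Big\lceil\frac J{2p}\Big\rceil,\quad n=\Big\lceil\frac mp\Big\rceil,\quad
\eta_m=\Lambda p\Big(\frac1{\sqrt m}+\frac1{\epsilon m}\Big),\quad
\gamma_{m,J}=\Lambda p\Big(\frac1{\sqrt m}+\frac{\sqrt J}{\epsilon m}\Big).
$$
Note that $d_J\le K$ and $J/2\le d_Jp\le3J/2$. In this subsection $n\le T$, and $G$ is a group of at most $d_J$ items whose means are at most $p$.

Display one list that begins with $G$ to $n$ blocks of $\ell$ users. Each block produces one *row* in $\{0,1\}^G$. Its entry for $e$ is the bit of the first user in the block who examined $e$, or $0$ if nobody did.

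**Lemma 1 (Removing the censoring).** With high probability, the rows coincide with $n$ independent samples from $\prod_{e\in G}\mathrm{Ber}(\bar w(e))$.

In the next two lemmas, privacy refers to changing one row and holds for all inputs. Accuracy refers to independent samples.

**Lemma 2 (Search).** There is an $\epsilon/2$-DP procedure that outputs a *shortlist* of $\min\{\ell,|G|\}$ items, each with a *value*. With high probability, every value is within $\eta_m$ of the item's mean, and $\bar w(e)\ge\bar w(e')-\eta_m$ whenever $e$ is shortlisted and $e'\in G$ is not.

**Lemma 3 (Screening).** Suppose that $\delta>0$ or $m\ge\Lambda J/\epsilon$. There is an $(\epsilon/2,\delta)$-DP procedure that, with high probability, estimates every mean in $G$ within $\gamma_{m,J}$.

### 4.2 The algorithm

The routine $\mathrm{Sweep}(V,d,m)$ creates $\lceil L/d\rceil$ groups with $d$ places each. It assigns the items of $V$ to distinct places uniformly at random. It then displays each group as above and runs the search on it.

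> **Algorithm 1: Screen-and-search.** Stop whenever round $T$ ends.
>
> **Phase 1 (find the scale).** Set $H=\emptyset$ and $p=1$. Repeat:
> 1. Set $k_0=\min\{K-|H|,\lceil5s\ell/p\rceil\}$. If $p\le s/K$, go to Phase 2.
> 2. Run $\mathrm{Sweep}(E\setminus H,\,d_s,\,(80\Lambda)^2/\epsilon)$. If at least $k_0$ values are $\ge p/4$, go to Phase 2.
> 3. Add the items of value $\ge2p/5$ to $H$, and halve $p$.
>
> **Phase 2.** Let $S=\emptyset$ be the accepted set and $V=E\setminus H$ the undecided set. Let the *incumbent* $B$ be any $k_0$ items of $V$. Throughout, $k=k_0-|S|$. For $m=1,2,4,\dots$, ending with the first $m\ge TJ_1/L$:
>
> 4. If $\delta>0$, set $J=J_1$. Otherwise set $J=\min\{J_1,\max\{J_0,\epsilon m/\Lambda\}\}$.
> 5. Run $\mathrm{Sweep}(V,\min\{k,d_J\},m)$. To display $G$, start from $H\cup B$, exchange $|G\setminus B|$ items of $B\setminus(S\cup G)$ for $G\setminus B$, and put $G$ first.
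> 6. If $\delta>0$ or $m\ge\Lambda J/\epsilon$, also screen every group, using the same rows. Let $\theta$ be the $k$-th largest estimate. Move items with estimate above $\theta+2\gamma_{m,J}$ from $V$ to $S$. Delete items with estimate below $\theta-2\gamma_{m,J}$ from $V$.
> 7. With the updated $S$ and $k$, let $B$ consist of $S$ and the $k$ shortlisted items outside $S$ of largest value.
>
> Afterwards, display $H\cup B$. Lists shorter than $K$ are padded at the end. An incumbent with fewer than $k_0$ items is padded from $E\setminus H$.

The budget follows the gaps between items. Items that are clearly above or below the threshold receive none. Undecided items share one half of it, and the few best-looking items in each group receive the other half.

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-DP.

**Theorem 2.** Let $L\ge K^2$. On every instance, Algorithm 1 has regret $\tilde{\mathcal O}(\Phi_+)$ if $\delta>0$, and $\tilde{\mathcal O}(\Phi_0)$ if $\delta=0$.

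### 4.3 Relationship with combinatorial semi-bandit

For $s=K$, the model is the top-$K$ semi-bandit with independent Bernoulli arms. The pure privacy term in Theorem 2 is then at most $\tilde{\mathcal O}(LK^{2/3}/\epsilon)$. It equals $\tilde{\mathcal O}(L\sqrt K/\epsilon)$ when $\epsilon\le K^{-1/2}$. This improves on the $LK/\epsilon$ of [7, 8], although those results cover more general action sets.

## 5 Lower bounds

The results of this section do not need $L\ge K^2$. They rest on a limit on how quickly the decision to display an item often can respond to that item's mean. Let $N_e$ be the number of lists that contain $e$, and let $\partial_e$ denote the derivative with respect to $\bar w(e)$.

**Lemma 4 (Stopped fingerprinting).** Consider an $(\epsilon,\delta)$-DP algorithm with any horizon $T\ge1$ and $\delta\le1/T$. Let $0<p\le1/4$ and $m>0$, and put $F_e(\bar w)=\mathbb P(N_e>m/p)$. If all items of a set $W$ have means in $[p/2,2p]$, then
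$$
\sum_{e\in W}p\,|\partial_eF_e|\le4\epsilon\sqrt{Tm|W|}+4|W|, \tag{1}
$$
$$
p\,|\partial_eF_e|\le\min\{2\sqrt m,\;4\epsilon m+4\}\qquad\text{for each }e\in W. \tag{2}
$$
Inequality (2) needs only entrywise privacy.

Our hard instances have many items below a threshold and a few slightly above it. By (2), an agent that keeps the good items must also keep items lying exactly at the threshold. By (1), it must then keep many of the poor items as well.

**Theorem 3.** Every $(\epsilon,\delta)$-DP algorithm has $R(T)\gtrsim\Phi_+$ on some instance.

**Theorem 4.** Every $\epsilon$-DP algorithm has $R(T)\gtrsim\Phi_0$ on some instance.

We formalize equal allocation as entrywise privacy at a common level $\epsilon_0$. Dividing $\epsilon$ among $s$ clicks corresponds to $\epsilon_0=\mathcal O(\epsilon/s)$ under basic composition, and to $\epsilon_0=\mathcal O(\epsilon/\sqrt s)$ under advanced composition.

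**Theorem 5.** For $0<\epsilon_0\le1$, every entrywise $(\epsilon_0,\delta)$-DP algorithm has $R(T)\gtrsim\min\{sT,L/\epsilon_0\}$ on some instance.

Theorems 2–5 give the table in Section 1.

## 6 Conclusion and future work

We determined the minimax regret of private cascading bandits for every number of clicks, up to logarithms. Uneven allocation helps polynomially in $s$, in line with the conjecture of [17], and a positive $\delta$ helps further. No algorithm can go below $\Phi_0$ or $\Phi_+$, respectively.

The characterization does not cover $L<K^2$ or $T<L/\epsilon$, and we have not optimized the logarithms. Our pure-DP screening procedure takes time exponential in the group size. An efficient version would be useful.

## A Technical lemmas

**Lemma 5.** Let $|H|+k\le K$. Let $O$ be a set of $k$ most attractive items outside $H$, and let $A$ be any set of $k$ items outside $H$. Then
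$$0\le f(H\cup O)-f(H\cup A)\le\bar w(O)-\bar w(A).$$
If all means are at most $s/(2K)$, the middle expression is at least half of the right-hand side.

*Proof.* For $e,e'\notin X$,
$$f(X\cup\{e\})-f(X\cup\{e'\})=(\bar w(e)-\bar w(e'))\,\mathbb P\Big(\sum_{i\in X}w_t(i)<s\Big).$$
Exchange $A\setminus O$ for $O\setminus A$ one item at a time. Each difference of means is nonnegative. Under the extra condition, each probability is at least $1/2$ by Markov's inequality. ∎

**Lemma 6.** We have $1\le J_0\le J_1\le s$, and
$$
U(J_1)\asymp D(J_1)\asymp\Phi_+,\qquad
\frac{sL}{\sqrt{\epsilon J_0}}+\frac{sL}{\epsilon J_0}\asymp\frac{LJ_0}{\epsilon},\qquad
\Phi_0\asymp\Phi_++\frac{LJ_0}{\epsilon}.
$$

*Proof.* The ordering follows from $J_0\le s^{2/3}\le J_1$. Put $x=\epsilon\sqrt{T/L}$. In units of $L/\epsilon$,
$$U=\sqrt J\,(x+1),\qquad D=\frac{sx}{\sqrt J}+\frac sJ,\qquad \Phi_+=\sqrt s\,x+\sqrt{sx}+s^{1/3}.$$
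In the three cases $x\le s^{-1/3}$, $s^{-1/3}\le x\le1$ and $x\ge1$, we have $J_1=s^{2/3}$, $sx$ and $s$. All three expressions are then of order $s^{1/3}$, $\sqrt{sx}$ and $\sqrt s\,x$, respectively.

The second relation holds because $J_0^2\ge s$ and $J_0^3\ge s^2\epsilon$, with equality in one of them. The third follows from $\sqrt{sx}\le\sqrt s\,(x+1)$. ∎

**Lemma 7 (Private hypothesis selection [5]).** There is a universal constant $C_1$ with the following property. For every finite class $\mathcal H$ of distributions and every $\alpha\in(0,1)$, some $\epsilon$-DP algorithm maps $n$ samples to a member of $\mathcal H$. Suppose the samples are i.i.d. from a distribution $P$ within total variation $\alpha$ of a member of $\mathcal H$, and
$$n\ge C_1\log(2|\mathcal H|)\big(\alpha^{-2}+(\alpha\epsilon)^{-1}\big).$$
Then the output is within total variation $7\alpha$ of $P$ with probability at least $9/10$.

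We also use the standard guarantees of the Laplace, Gaussian and exponential mechanisms [9].

## B Proofs of Lemmas 1–3

**Proof of Lemma 1.** Define an ideal row in the same way, except that it takes the first user's bit when nobody examined the item. The user chosen at position $i$ depends only on bits at earlier positions. By Assumption 1, the ideal row therefore has independent entries with the correct means.

The first $|G|-1$ items have total mean at most $(d_J-1)p\le s/2$. By Markov's inequality, each user examines all of $G$ with probability at least $1/2$. Hence all rows equal their ideal versions, except with probability at most $n2^{-\ell}$. ∎

**Proof of Lemma 2.** Select items one at a time, without replacement, by the exponential mechanism applied to the column sums. Release the sum of each selected column with Laplace noise, and divide it by $n$ to get the value. Give each of these at most $2\ell$ steps the budget $\epsilon/(4\ell)$.

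With high probability, each selected sum is within $\mathcal O(\ell^2/\epsilon)$ of the largest remaining sum, and each Laplace variable is $\mathcal O(\ell^2/\epsilon)$. By Bernstein's inequality, all empirical means have error $\mathcal O(\sqrt{p\ell/n}+\ell/n)$. Since $n\ge m/p$, both claims follow. ∎

**Proof of Lemma 3 for $\delta>0$.** Replace by zero each row that has more than $J\ell$ ones. A row has at most $3J/2$ ones in expectation, so with high probability no row changes. The vector of column sums now has $\ell_2$-sensitivity at most $\sqrt{2J\ell}$. The Gaussian mechanism adds noise of standard deviation $\mathcal O(\ell\sqrt J/\epsilon)$ to each sum. Gaussian tails and Bernstein's inequality give the claim. ∎

**Proof of Lemma 3 for $\delta=0$.** Write $d=d_J$. Split the rows into $\ell$ parts of size $\lfloor n/\ell\rfloor$. Process the parts independently, as follows.

1. Append $d$ dummy columns of zeros, and set $\bar w(e)=0$ for them.
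2. For each column $e$, draw $u_e$ uniformly from $[0,p]$. Independently replace each bit of the column, with probability $15/16$, by a fresh $\mathrm{Ber}(u_e)$ bit. Given $u$, the rows now follow a product law with means $\nu_e=(\bar w(e)+15u_e)/16\le p$.
3. Permute the columns uniformly at random. Apply Lemma 7 with budget $\epsilon/2$ to the product laws whose means are multiples of $\alpha/(2d)$ in $[0,p]$. Here $\alpha=C_2\big(\sqrt{d\ell^2/n}+d\ell^2/(\epsilon n)\big)$.
4. Undo the permutation to obtain means $\hat\nu$. Estimate $\bar w(e)$ by $16\hat\nu_e-15u_e$. The error of this estimate is $16|\hat\nu_e-\nu_e|$.

For each item, output the median of its $\ell$ estimates. One input row affects only one row of one part, so the procedure is $\epsilon/2$-DP.

*Most columns are accurate.* There are at most $2d$ columns. The class therefore contains a law within total variation $\alpha$ of the true one. Since $\alpha\ge T^{-1/2}$, the logarithm of its size is $\mathcal O(d\ell)$. Lemma 7 thus applies for a suitable constant $C_2$. Moreover $n\ge\Lambda J/(\epsilon p)\ge2\Lambda d/(3\epsilon)$, so $7\alpha\le1/4$ when $C$ is large.

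Suppose the selection succeeds. Fix any set of columns. Let $Z$ and $\hat Z$ be the sums over this set of one row drawn with means $\nu$ and $\hat\nu$. Couple them so that $\beta=\mathbb P(Z\ne\hat Z)\le7\alpha$. Then
$$
(1-\beta)\,|\mathbb EZ-\mathbb E\hat Z|\le\mathbb E\big[(|Z-\mathbb EZ|+|\hat Z-\mathbb E\hat Z|)\,\mathbf 1\{Z\ne\hat Z\}\big].
$$
Both variances are at most $2dp\le3J$. By Bernstein's inequality, each deviation exceeds $\ell\sqrt J$ with probability at most $2e^{-\ell/7}$. Neither deviation ever exceeds $2d$. The right-hand side is therefore $\mathcal O(\alpha\ell\sqrt J)$.

Apply this to the overestimated columns and to the underestimated columns. We obtain $\|\hat\nu-\nu\|_1=\mathcal O(\alpha\ell\sqrt J)$. Hence at most $d/16$ columns have error above a threshold
$$
\tau=\mathcal O\Big(\frac{\alpha\ell\sqrt J}{d}\Big)=\mathcal O\Big(\ell^2\sqrt{\frac pn}+\frac{\ell^3\sqrt J}{\epsilon n}\Big),
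$$
where we used $J/d\le2p$. For large $C$, we have $\tau\le\gamma_{m,J}/16$.

*Every column is accurate.* Fix $e\in G$. If $\bar w(e)$ were $0$, column $e$ would be exchangeable with the $d$ dummies. Its error would then exceed $\tau$ with probability at most $1/10+1/16$.

The true value of $\bar w(e)$ shifts the uniform variable $\nu_e$ by at most $1/15$ of its range. The law of $\hat\nu$ given $\nu$ does not change. Therefore
$$\mathbb P(|\hat\nu_e-\nu_e|>\tau)\le\tfrac1{10}+\tfrac1{16}+\tfrac1{15}<\tfrac14 .$$
By Hoeffding's inequality, the median fails with probability at most $e^{-\ell/8}$. A union bound over $G$ finishes the proof. ∎

## C Proof of Theorem 1

The algorithm is well defined on every input. Step 3 adds at most $k_0-1$ items. Step 6 accepts at most $k-1$ items and deletes none of the $k$ items with the largest estimates. Thus $k_0\ge1$ and $|V|\ge k\ge1$ throughout. The exchange in step 5 is possible because
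$$|B\setminus(S\cup G)|\ge k-|B\cap G|\ge|G\setminus B|.$$

Change one user, and condition on the execution up to the start of that user's group. The list displayed for this group is already fixed, and at most one of its rows changes. By Lemmas 2 and 3, the group's releases are jointly $(\epsilon,\delta)$-DP. All later lists depend on the user only through these releases. A user outside every completed group affects no release. ∎

## D Proof of Theorem 2

**The good event.** Before each sweep we will specify a set $O$ of at most $K$ swept items. There are $g\ge L/K\ge K$ groups. A given group receives $\ell$ or more items of $O$ with probability at most $\binom K\ell g^{-\ell}\le1/\ell!$.

Assume that this never happens, and that Lemmas 1–3 succeed whenever their hypotheses hold. By a union bound, the failure of this event contributes $\mathcal O(1)$ to the regret.

If a group contains items of $O$ that are not shortlisted, then it contains at least as many shortlisted items outside $O$. By Lemma 2, there is thus an injection $\pi$ from $O$ into the shortlists such that
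$$
\bar w(\pi(e))\ge\bar w(e)-\eta_m,\qquad\text{and either }\pi(e)=e\text{ or }\pi(e)\notin O. \tag{3}
$$

**Phase 1.** We show by induction that $H$ lies in an optimal list and that all means outside $H$ are at most $p$. Let $O$ be the best $k_0$ items outside $H$. In this phase $\eta_m\le p/40$.

Suppose the algorithm reaches step 3. If every item of $O$ had mean at least $0.3p$, then (3) would give $k_0$ values of at least $p/4$, and step 2 would have ended the phase. So the items outside $H$ with mean at least $0.3p$ form a proper subset of $O$. The added items have mean at least $0.375p$, so they belong to $O$.

Now let $e\notin H$ have mean above $p/2$. Then $e\in O$. Also $\pi(e)$ has mean above $0.3p$, so $\pi(e)\in O$ and hence $\pi(e)=e$. The value of $e$ exceeds $2p/5$, so $e$ is added. This completes the induction.

Each sweep lasts $\tilde{\mathcal O}(L/(s\epsilon))$ rounds, and a round costs at most $s$. There are $\mathcal O(\ell)$ sweeps, so Phase 1 costs $\tilde{\mathcal O}(L/\epsilon)$.

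At the end of the phase, $p\ge s/(2K)$ and $k_0p\le6s\ell$. Let $O_0$ be the best $k_0$ items outside $H$. If $k_0=K-|H|$, then $H\cup O_0$ is optimal. Otherwise the phase ended in step 2, so $\bar w(O_0)\ge k_0p/5\ge s\ell$. A Chernoff bound then gives $f(H\cup O_0)\ge s-1/T$.

By Lemma 5, for any set $A$ of $k_0$ items outside $H$, a list containing $H\cup A$ costs at most
$$
1/T+\bar w(O_0)-\bar w(A). \tag{4}
$$

**Invariants of Phase 2.** Let $\theta^*$ be the smallest mean in $O_0$. We claim that accepted items have mean above $\theta^*$ and deleted items have mean below $\theta^*$.

If this holds before step 6, then $S\subseteq O_0\subseteq S\cup V$, and $\theta^*$ is the $k$-th largest mean in $V$. Hence $|\theta-\theta^*|\le\gamma_{m,J}$, and step 6 preserves the claim. It also leaves all undecided means within $4\gamma_{m,J}$ of $\theta^*$. After a screening, exchanging a non-accepted item outside $H$ for an undecided item therefore costs at most $8\gamma_{m,J}$. In any case, such an exchange costs at most $p$.

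Apply (3) with $O=O_0\cap V$, taken at the start of the sweep. For the updated $S$, the map $\pi$ sends $O_0\setminus S$ to $k$ shortlisted items outside $S$. Choosing by values instead of means loses at most $2\eta_m$ per item. So after step 7,
$$
\bar w(O_0)-\bar w(B)\le3k\eta_m. \tag{5}
$$

**Cost of epoch $m$.** We have $m\le2TJ_1/L$. Since $J$ never decreases, the radii of the previous epoch are at most twice the current ones. By (4), we can count the exchanges and the incumbent separately.

*Exchanges.* Each item is exchanged in for at most $n\ell\le2m\ell/p$ rounds. If the previous epoch screened, the total cost is
$$\tilde{\mathcal O}\big(L\sqrt m+L\sqrt J/\epsilon\big)=\tilde{\mathcal O}(U(J_1)).$$
Otherwise the cost is $\tilde{\mathcal O}(Lm)$. This happens only if $m=1$, or if $\delta=0$ and $m<2\Lambda J_0/\epsilon$. These cases cost $\tilde{\mathcal O}(L)$ and $\tilde{\mathcal O}(LJ_0/\epsilon)$.

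*Incumbent.* By (5), it costs at most $6k\eta_m$ per round. This also holds in the first epoch, because $\eta_1\ge p$. The epoch has at most $4Lm\ell/\min\{kp,J/2\}$ rounds. Since $kp\le6s\ell$ and $J\le s$, the total is
$$
\tilde{\mathcal O}\Big(\frac{sL}{J}\Big(\sqrt m+\frac1\epsilon\Big)\Big).
$$
If $J=J_1$, this is $\tilde{\mathcal O}(D(J_1))$. If $J<J_1$, then $\delta=0$, $J\ge J_0$ and $m\le\Lambda J/\epsilon$. By Lemma 6, the cost is then $\tilde{\mathcal O}(LJ_0/\epsilon)$.

**Remaining rounds.** The last epoch has $m\ge TJ_1/L$. By (5), the remaining rounds cost at most $3Tk\eta_m=\tilde{\mathcal O}(D(J_1))$. The terms $1/T$ in (4) sum to at most $1$. There are $\mathcal O(\ell)$ epochs, so Lemma 6 gives the theorem. ∎

## E Proof of Lemma 4

Put $n=m/p$, which need not be an integer. For $e\in W$, define the score
$$\xi_t(e)=\frac{w_t(e)-\bar w(e)}{\bar w(e)(1-\bar w(e))}.$$
It has mean zero and satisfies $\mathbb E\xi_t(e)^2\le4/p$, $\mathbb E|\xi_t(e)|=2$ and $|\xi_t(e)|\le2/p$.

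Let $I_t(e)$ indicate that $e\in A_t$ and that at most $n$ of the lists $A_1,\dots,A_t$ contain $e$. Then $\sum_tI_t(e)\le n$.

Differentiating the product law gives $\partial_eF_e=\sum_t\mathbb E[\mathbf 1\{N_e>n\}\xi_t(e)]$. Condition on the history up to the choice of $A_t$. If $I_t(e)=0$, then either $w_t(e)$ is never read, or the event $N_e>n$ is already certain. In both cases the conditional expectation of the term is zero. Hence
$$
\partial_eF_e=\sum_t\mathbb E\big[\mathbf 1\{N_e>n\}\,I_t(e)\,\xi_t(e)\big]. \tag{6}
$$
The martingale $\sum_tI_t(e)\xi_t(e)$ has second moment at most $4n/p$. By Cauchy–Schwarz, $p|\partial_eF_e|\le2\sqrt m$.

Let $\sigma_e$ be the sign of $\partial_eF_e$, and fix $t$. Both $N_e$ and $I_t(e)$ are functions of the output $\mathbf A=(A_1,\dots,A_T)$. Define
$$z(\mathbf A)=\sum_{e\in W}\sigma_e\mathbf 1\{N_e>n\}I_t(e)\xi_t(e),\qquad j_t=\sum_{e\in W}I_t(e).$$
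Let $\mathbf A'$ be the output after the bits $(w_t(e))_{e\in W}$ are resampled. The function $z$ keeps the original scores.

The output $\mathbf A'$ has the same law as $\mathbf A$ and is independent of those scores. Therefore
$$\mathbb Ez(\mathbf A')=0,\qquad \mathbb E|z(\mathbf A')|\le2\,\mathbb E\min\{\sqrt{j_t/p},\,j_t\}.$$
Now fix both inputs, and integrate the privacy inequality over the tails of the positive and negative parts of $z$. Since $|z|\le2|W|/p$, averaging over the inputs gives
$$
\mathbb Ez(\mathbf A)\le\mathbb Ez(\mathbf A')+(e^\epsilon-1)\,\mathbb E|z(\mathbf A')|+4\delta|W|/p .
$$
Sum over $t$, using (6), $e^\epsilon-1\le2\epsilon$, $\sum_tj_t\le n|W|$ and Cauchy–Schwarz. This yields
$$
\sum_{e\in W}p|\partial_eF_e|\le4\epsilon\min\big\{\sqrt{Tm|W|},\;m|W|\big\}+4\delta T|W|.
$$
Since $\delta T\le1$, this proves (1). Taking $W=\{e\}$ proves (2), and in that case only one bit is resampled. ∎

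## F Proof of Theorem 3

We first describe the prior used in all three lower bounds. This construction is valid for any horizon $T\ge1$.

Let $p=s/(4K)$, $M=L-K\ge L/2$ and $q=K/(8M)\le1/8$. Choose $b\in(0,1]$ and a distribution $\rho$ on $[0,p]$. There are $K$ anchor items of mean $p$. Each of the other $M$ items is independently *raised* with probability $q$, and then has mean $(1+b)p$. Otherwise its mean is drawn from $\rho$. Let $W$ be the set of non-anchor items that are not raised.

For $0<m\le sT/(8K)$, define $F_e$ as in Lemma 4, and note that $m/p\le T/2$. Put
$$\phi(x)=\frac1M\sum_{e\text{ non-anchor}}\mathbb E\,F_e(x,\bar w_{-e}),$$
where item $e$ is given mean $x$ and the other means follow the prior.

**Lemma 8.** Suppose that $\phi((1+b)p)-\phi(x)\le1/2$ for all $x$ in the support of $\rho$. Then some instance has
$$R(T)\gtrsim\min\big\{sTb,\;Lm\,\mathbb E_{x\sim\rho}[1-x/p]\big\}.$$

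*Proof.* Suppose at most $K$ items are raised. An optimal list $A^*$ then consists of the raised items and some anchors. For every list $A$,
$$
\bar w(A^*)-\bar w(A)=\sum_{e\in A}(p-\bar w(e))_++\sum_{e\notin A}(\bar w(e)-p)_+ .
$$
All means are at most $s/(2K)$, so by Lemma 5 the regret of $A$ is at least half of this quantity.

Let $\mathcal E_e$ be the event that fewer than $K$ items other than $e$ are raised. It is independent of $\bar w(e)$, and it has probability at least $7/8$ by Markov's inequality. Keep the terms of item $e$ only on $\mathcal E_e$, and use
$$N_e\ge\frac mp\mathbf 1\{N_e>m/p\},\qquad T-N_e\ge\frac T2\mathbf 1\{N_e\le m/p\}.$$
The regret $\bar R$, averaged over the prior, then satisfies both
$$
\bar R\ge\frac{MqbpT}{4}\Big(\frac78-\phi((1+b)p)\Big)
\quad\text{and}\quad
\bar R\ge\frac{M(1-q)m}{2}\,\mathbb E_{x\sim\rho}\Big[\Big(1-\frac xp\Big)\Big(\phi(x)-\frac18\Big)\Big].
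$$
If $\phi((1+b)p)\le3/4$, use the first bound with $Mqp=s/32$. Otherwise $\phi>1/4$ on the support of $\rho$, and the second bound applies. ∎

We now prove Theorem 3. Take $m=TJ_1/(4L)$, which is at most $sT/(8K)$. Set
$$
b=\frac1{32}\min\Big\{1,\max\Big\{\frac1{\sqrt m},\frac1{\epsilon m}\Big\}\Big\}. \tag{7}
$$
Integrating (2) from $p$ to $(1+b)p$ gives
$$
\phi((1+b)p)-\phi(p)\le b\min\{2\sqrt m,\,4\epsilon m+4\}\le\tfrac14 . \tag{8}
$$
Let $\rho$ be uniform on $[(1-a)p,p]$, where
$$a=\frac1{64}\min\Big\{1,\max\Big\{\frac1{\sqrt m},\frac1\epsilon\sqrt{\frac L{Tm}}\Big\}\Big\}.$$
On this interval each non-anchor mean has density $(1-q)/(ap)$. By (1) and (2),
$$
\int_{(1-a)p}^p|\phi'(x)|\,dx\le\frac{a}{M(1-q)}\,\mathbb E\sum_{e\in W}p|\partial_eF_e|
\le\frac{8a}{7}\min\Big\{2\sqrt m,\;4\epsilon\sqrt{\frac{2Tm}{L}}+4\Big\}\le\frac14 .
$$
Together with (8), this verifies the hypothesis of Lemma 8. Hence $R(T)\gtrsim\min\{sTb,Lma\}$ on some instance.

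Since $T\ge L/\epsilon$, we have $m\ge1/(4\epsilon)$. The caps at $1$ therefore change $a$ and $b$ by a factor of at most $4$. It follows that $sTb\asymp D(J_1)$ and $Lma\asymp U(J_1)$. By Lemma 6, both are of order $\Phi_+$. ∎

## G Proof of Theorem 4

Theorem 3 also applies when $\delta=0$. By Lemma 6, it remains to prove a lower bound of order $LJ_0/\epsilon$.

Let $T_0=\lfloor L/(400\epsilon)\rfloor$. If $T_0=0$, then $J_0\le L<400$, and Theorem 3 already suffices. Otherwise $T_0\asymp L/\epsilon$. The first $T_0$ rounds form an $\epsilon$-DP algorithm, and $R(T)\ge R(T_0)$.

Use the prior of Appendix F at horizon $T_0$. Take $m=T_0J_0/(4L)\asymp J_0/\epsilon$, take $b$ as in (7), and let $\rho$ be uniform on $\{0,p\}$. Inequality (8) still holds.

For $e\in W$, put $\sigma_e=1$ if $\bar w(e)=p$ and $\sigma_e=-1$ otherwise. Let
$$Z=\sum_{e\in W}\sigma_e\mathbf 1\{N_e>m/p\},\qquad\text{so that}\qquad\mathbb EZ=\frac{M(1-q)}2\big(\phi(p)-\phi(0)\big).$$
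By group privacy, the output law on any input is at most $e^{\epsilon T_0}$ times the output law on the all-zero input. The latter does not depend on the signs, which are independent and uniform given $W$. Hence, for every $\lambda>0$,
$$\mathbb Ee^{\lambda Z}\le\exp(\epsilon T_0+\lambda^2M/2).$$
Jensen's inequality and the best choice of $\lambda$ give $\mathbb EZ\le\sqrt{2\epsilon T_0M}$. Therefore
$$\phi(p)-\phi(0)\le\frac{32}7\sqrt{\frac{\epsilon T_0}{L}}<\frac14 .$$
Lemma 8 now applies. With Lemma 6, it gives
$$
R(T_0)\gtrsim\min\Big\{\frac{sL}{\sqrt{\epsilon J_0}}+\frac{sL}{\epsilon J_0},\;\frac{LJ_0}{\epsilon}\Big\}\asymp\frac{LJ_0}{\epsilon}
$$
on some instance. ∎

## H Proof of Theorem 5

Use the prior of Appendix F with $m=sT/(4L)$ and $b=\frac1{32}\min\{1,1/(\epsilon_0m)\}$. Let $\rho$ be the point mass at $(1-b)p$. By the entrywise form of (2),
$$\phi((1+b)p)-\phi((1-b)p)\le2b(4\epsilon_0m+4)\le\tfrac12 .$$
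Since $Lm\asymp sT$, Lemma 8 gives $R(T)\gtrsim sTb\asymp\min\{sT,L/\epsilon_0\}$ on some instance. ∎
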